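# Lloyd's *K*-Means with Many Noise Features – Is There Anything to Compute?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slonim, Aharoni and Crammer showed that, as noise features are appended to a data set, a random partition becomes a local minimum of Lloyd's algorithm with probability tending to one. Their proof, like later proofs of related results, evaluates the distance from an item to its own centroid and to a competing one. We give a shorter proof that evaluates neither. A centroid is optimal for its cluster as a whole, so by symmetry it beats a competing centroid, in expectation, for each member. The weak law of large numbers completes the argument. The same proof applies to *K*-medians and to separable Bregman divergences.

## 1 Introduction

In *K*-means clustering one divides data items into groups so that each item lies near the centroid of its group. Lloyd's algorithm [Lloyd, 1982] seeks such a division by repeatedly sending the items to their nearest centroids and then recomputing the centroids. It stops when no item moves, and it is therefore of little use when almost every partition is a stopping point.

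The main theorem of [Slonim *et al.*, 2013], Theorem 5.4 there, says that this happens when the data have many irrelevant features. Its proof computes the expected gap between two squared distances by a leave-one-out decomposition, and then compares the mean and the variance of this gap. More recently, [Silva-Sánchez and Lederman, 2025; Lederman *et al.*, 2026] obtained exponential bounds in a different model, a mixture of two Gaussians, by relating the two squared distances to scaled chi-squared variables. Two other lines of work are close. High-dimensional samples tend to form a regular simplex, by the law of large numbers [Hall *et al.*, 2005], and a large diagonal in the Gram matrix keeps items from leaving their clusters [Dhillon *et al.*, 2005; Greene and Cunningham, 2006]. Combining these gives another route to the theorem, which again goes through formulas for the two distances.

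Here, we show that no such formula is needed. The required inequality follows from the fact that the centroid minimizes the cost of its cluster. The device is borrowed from statistics, where it shows that expected training error is at most expected test error (cf. [Hastie *et al.*, 2009, Exercise 2.9]). We are not aware of an earlier use of it for this theorem. It gives the full theorem with no auxiliary lemma, and it carries over to distortions for which the expected distances have no closed form.

## 2 Lloyd's Algorithm

Consider a set $\mathcal X$ of $n$ items with vectors $v_x\in\mathbb R^m$. The *centroid* $v_c$ of a nonempty set $c\subseteq\mathcal X$ is the mean of its vectors. A partition $\mathcal C$ of $\mathcal X$ into nonempty clusters is a *Lloyd's local minimum* if no item has a centroid nearer than its own, that is,

$$\|v_x-v_c\|^2\le\|v_x-v_{c'}\|^2\qquad\text{for all } c,c'\in\mathcal C \text{ and } x\in c. \tag{1}$$

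This is the notion used in [Slonim *et al.*, 2013] for both the batch and the online algorithm. We will obtain (1) with strict inequality for $c\ne c'$, so tie-breaking plays no role.

We use only one property of the mean. For real numbers $(z_y)_{y\in c}$, the parabola $t\mapsto\sum_{y\in c}(z_y-t)^2$ has its unique minimum at their mean $z_c$.

## 3 Theoretical Analysis

The only outside result we need is the weak law of large numbers: if $Y_1,Y_2,\dots$ are i.i.d. with finite mean, then $\frac1m\sum_{j\le m}Y_j\to E(Y_1)$ in probability [Durrett, 2019, Section 2.2].

The idea is that a cluster, taken as a whole, always prefers its own centroid. Noise treats all members of the cluster alike, so each of them must share this preference.

**Theorem 3.1 (Slonim–Aharoni–Crammer)** *Fix $n$ and $m_1$, and let $v_x\in\mathbb R^{m_1+m_2}$ for $x\in\mathcal X$. Suppose that the first $m_1$ components of the $n$ vectors have an arbitrary joint distribution, not depending on $m_2$. Suppose that the other $nm_2$ entries are i.i.d. from a distribution $F_2$ with variance $0<\sigma^2<\infty$. Then, with probability tending to $1$ as $m_2\to\infty$, every partition of $\mathcal X$ is a Lloyd's local minimum. In particular, a uniformly random partition is a Lloyd's local minimum with probability tending to $1$.*

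**Proof:** Fix disjoint nonempty sets $c,c'\subseteq\mathcal X$ and an item $x\in c$. Let $(z_y)_{y\in\mathcal X}$ be the values in one noise component, with means $z_c$ and $z_{c'}$ over the two sets. Since the mean is the unique minimizer,

$$\sum_{y\in c}(z_y-z_c)^2\;\le\;\sum_{y\in c}(z_y-z_{c'})^2, \tag{2}$$

and the inequality is strict if all values in $c$ lie below all values in $c'$. This event has positive probability, because $F_2$ has mass on both sides of some threshold.

Take expectations in (2); they are finite as $\sigma^2<\infty$. Permuting the values within $c$ changes neither their joint distribution nor $z_c$ and $z_{c'}$, so terms on the same side have the same expectation. Hence

$$E\big[(z_x-z_c)^2\big]\;<\;E\big[(z_x-z_{c'})^2\big]. \tag{3}$$

By the law of large numbers, the two sides of (3) are the limits in probability of $\|v_x-v_c\|^2/m_2$ and $\|v_x-v_{c'}\|^2/m_2$. Indeed, the first $m_1$ components add to each squared distance only a random variable of fixed distribution, which tends to $0$ in probability once divided by $m_2$. Thus $\|v_x-v_c\|^2<\|v_x-v_{c'}\|^2$ with probability tending to $1$. The number of triples $(x,c,c')$ is fixed, so the same is true of all triples at once, which gives (1) for every partition. ■

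The condition $\sigma^2>0$ is implicit in the original statement, since constant components change no distance.

The proof shares two things with the original: the split into components and the union bound. It dispenses with the following steps.

* The two variance computations and the leave-one-out rescaling, which form Lemma 5.3 of [Slonim *et al.*, 2013], are replaced by taking expectations in (2).
* No lower bound on the expected gap over random cluster sizes is needed, since only its sign is used and no partition is sampled.
* Neither the mean nor the variance of the total gap is needed, and no moment of the informative components appears.

The last change, from Chebyshev's inequality to the law of large numbers, is routine, but it affects the scope. The original variance step in general requires fourth moments of both the noise and the informative components, which the statement does not assume. The proof above uses only the stated hypotheses. The first change is the substantive one: it removes all dependence on the algebra of squares, as we show next.

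## 4 Lloyd's Algorithm with Other Distortions

This section is not needed for Theorem 3.1. It records what else the same argument proves.

**Definition 4.1** Let $I\subseteq\mathbb R$ be an interval. A measurable function $\rho:I\times I\to[0,\infty)$ is a *monotone loss* if $\rho(s,s)=0$ and $\rho(s,t)$ increases strictly as $t$ moves away from $s$ in either direction. A *centroid rule* assigns to each finite list $(z_y)_{y\in c}$ in $I$ a minimizer $z_c$ of $t\mapsto\sum_{y\in c}\rho(z_y,t)$, measurably and regardless of the order of the list.

Given such a loss and rule, we form $v_c$ component by component. Local minima are defined by (1), with the distortion $d(v,w)=\sum_j\rho(v^j,w^j)$ in place of $\|v-w\|^2$.

**Proposition 4.2** *For data with entries in $I$, Theorem 3.1 holds for any monotone loss and centroid rule, with the variance condition replaced by $0<E[\rho(z,z')]<\infty$, where $z,z'$ are independent draws from $F_2$.*

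**Proof:** Inequality (2), with $\rho$ in place of the square, holds by the definition of a centroid rule. We check strictness and integrability. By monotonicity, every minimizer for a list lies between its smallest and largest values. So if all values in $c$ lie below all values in $c'$, then $z_{c'}$ is not a minimizer for $c$, and (2) is strict. This event has positive probability, since $E[\rho(z,z')]>0$ excludes a point mass.

For any item $y$ and nonempty set $b\subseteq\mathcal X$, the same location property gives

$$\rho(z_y,z_b)\le\max_{w\in b}\rho(z_y,z_w)\le\sum_{w\in b}\rho(z_y,z_w),$$

so all the expectations are finite. The rest of the proof of Theorem 3.1 is unchanged. ■

Three cases illustrate the proposition. For $\rho(s,t)=(s-t)^2$ we have $E[\rho(z,z')]=2\sigma^2$, and we recover Theorem 3.1. For $\rho(s,t)=|s-t|$, with the median as centroid, we obtain the result for *K*-medians under any non-constant noise with a finite mean. Finally, let $\varphi$ be differentiable and strictly convex on an open interval $I$. Its Bregman divergence

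$$\rho(s,t)=\varphi(s)-\varphi(t)-\varphi'(t)(s-t)=\int_s^t\big(\varphi'(t)-\varphi'(u)\big)\,du$$

is a monotone loss, because $\varphi'$ is strictly increasing. The mean is a centroid rule for it [Banerjee *et al.*, 2005]. To see this, note that $\rho(s,t)-\rho(s,z_c)$ is affine in $s$, so its average over the list equals $\rho(z_c,t)\ge0$. Taking $\varphi(s)=s\log s$ on $(0,\infty)$ covers the unnormalized KL divergence.

## 5 Discussion

In [Slonim *et al.*, 2013] the failure of Lloyd's algorithm was attributed to the pull of an item on its own centroid, and the theorem was proved by measuring that pull. We have seen that only its sign matters, and that the sign is forced by optimality and symmetry. This also explains why the failure persists when means are replaced by medians, or squared distance by a separable Bregman divergence.

Like the original theorem, our statements concern fixed $n$ and give no rate. Explicit calculation remains useful for finding how many dimensions suffice. For Gaussian mixtures this is done in [Lederman *et al.*, 2026], which also proves recovery guarantees for Hartigan's algorithm. In [Slonim *et al.*, 2013] recovery by Hartigan's algorithm is an experimental finding, separate from the theorem, and we make no claim about it.

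## References

[Banerjee *et al.*, 2005] Arindam Banerjee, Srujana Merugu, Inderjit S. Dhillon, and Joydeep Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[Dhillon *et al.*, 2005] Inderjit Dhillon, Yuqiang Guan, and Brian Kulis. A unified view of kernel k-means, spectral clustering and graph cuts. Technical Report TR-04-25, University of Texas at Austin, 2005.

[Durrett, 2019] Rick Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

[Greene and Cunningham, 2006] Derek Greene and Pádraig Cunningham. Practical solutions to the problem of diagonal dominance in kernel document clustering. In *Proceedings of the International Conference on Machine Learning (ICML)*, 2006.

[Hall *et al.*, 2005] Peter Hall, J. S. Marron, and Amnon Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67(3):427–444, 2005.

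[Hastie *et al.*, 2009] Trevor Hastie, Robert Tibshirani, and Jerome Friedman. *The Elements of Statistical Learning*. Springer, second edition, 2009.

[Lederman *et al.*, 2026] Roy R. Lederman, David Silva-Sánchez, Ziling Chen, Gilles Mordant, Amnon Balanov, and Tamir Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. In *Proceedings of the International Conference on Machine Learning (ICML)*, 2026. arXiv:2602.09936.

[Lloyd, 1982] Stuart P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

[Silva-Sánchez and Lederman, 2025] David Silva-Sánchez and Roy R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

[Slonim *et al.*, 2013] Noam Slonim, Ehud Aharoni, and Koby Crammer. Hartigan's K-means versus Lloyd's K-means – is it time for a change? In *Proceedings of the International Joint Conference on Artificial Intelligence (IJCAI)*, 2013.
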